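# Solving Robust Contextual Portfolio Optimization with Gaussian Mixtures to Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** An investor models asset returns and side information by a Gaussian mixture with $K$ components. She minimizes the worst conditional mean-variance loss over norm balls around the estimated weights, means and covariances. Wang, Dai, Hanasusanto and Ho introduced this problem and bounded its value by a second-order cone program, whose gap can be arbitrarily large. **Methodology/results:** For every $\delta>0$, we construct a conservative second-order cone program whose gap is at most $\delta$. The construction takes time polynomial in the input length, $1/\delta$ and a scale parameter, for any numbers of assets, covariates and components. For fixed $K$, the problem is solvable in time polynomial in the input length and $\log(1/\delta)$. For variable $K$, such a running time is impossible unless P = NP. **Managerial implications:** The conservatism added by the earlier reformulation can be reduced to any chosen tolerance while keeping the out-of-sample guarantee.

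**Keywords:** Portfolio optimization, Robust optimization, Gaussian mixtures, Approximation schemes

## 1 Introduction

Gaussian mixtures describe markets that move between regimes, and they have a long history in portfolio selection (Buckley et al., 2008). When returns and economic indicators are modeled jointly, observing the indicators changes both the regime probabilities and the return distribution within each regime. Estimation errors therefore affect a portfolio in two coupled ways.

Wang et al. (2022) protect against these errors by allowing every mixture parameter to vary in a norm ball. The adversary's problem is nonconvex, since it involves inverses, determinants and ratios of Gaussian densities. Their main result (Theorem 2) is a second-order cone program (SOCP) that bounds the robust value from above. It lets the regime probabilities, conditional means and conditional covariances vary separately, each in an enlarged ball. The bound is exact when all radii vanish. For positive radii it comes with no approximation guarantee, and Example 1 below shows that its gap is unbounded.

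Other studies use different descriptions of the uncertainty. Yoon et al. (2025) prove perturbation bounds for conditional mixtures and optimize over a Wasserstein ball around the estimated conditional law. Nguyen et al. (2021) treat conditional portfolio choice with optimal transport ambiguity sets. Shyamalkumar and Wang (2026) solve a two-regime problem with one ambiguous component and no side information. To our knowledge, neither an approximation scheme nor a hardness result was available for the model of Wang et al. (2022).

Our approach rests on a reduction for a single component. Its likelihood and its conditional portfolio moments can be described jointly and exactly through a constant number of quadratic functions, whatever the dimension. The reduction uses a finite-dimensional form of the extremal extensions of Krein (1947). The resulting systems are solvable by a theorem of Grigoriev and Pasechnik (2005), which builds on Barvinok (1993); Bienstock (2016) uses Barvinok's result for the CDT problem. We combine the components by trimming a dynamic program, following Ibarra and Kim (1975) and Woeginger (2000). The outer loop is a cutting-set method (Mutapcic and Boyd, 2009), analyzed in the manner of Teo et al. (2010). The hardness proof adapts the reduction of Ferson et al. (2002) for the variance of interval data.

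The paper makes three contributions:

1. We characterize exactly the likelihoods and conditional moments that an uncertain Gaussian component can attain together (Theorem 1).
2. We construct a conservative SOCP with any prescribed gap $\delta$, in time polynomial in all dimensions, the scale of the data and $1/\delta$ (Theorem 2). For fixed $K$, the dependence on the accuracy and the scale becomes polylogarithmic (Theorem 3).
3. We show that polylogarithmic dependence on the accuracy is impossible for variable $K$ unless P = NP, even with one asset and one covariate (Theorem 4).

These are complexity results. The polynomials have large degree, and we make no claim about practical speed.

Section 2 presents the model and the reduction, Section 3 the algorithms, and Section 4 the negative results. Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

**Notations.** The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $\Delta_n$ for the probability simplex. For nonnegative vectors, $z\approx_t z'$ means $e^{-t}z\le z'\le e^tz$ componentwise. Running times count bit operations. We use the elementary inequality
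$$\left\|\frac{y}{\|y\|_1}-\frac{y'}{\|y'\|_1}\right\|_1\le\frac{2\|y-y'\|_1}{\|y\|_1}\qquad(y,y'\ne0).\tag{1}$$

## 2 Conditional Moments under Parameter Uncertainty

Let the returns $\tilde r\in\mathbb R^n$ and the side information $\tilde s\in\mathbb R^d$ follow a Gaussian mixture with parameters $\theta=\{p^k,\mu^k,\Sigma^k\}_{k=1}^K$. Subscripts $r$ and $s$ select blocks. Given $\tilde s=s$, the returns follow a mixture with weights $\pi_k\propto p^k\mathcal N(s\mid\mu^k_s,\Sigma^k_{ss})$ and component moments
$$\mu^k_{r|s}=\mu^k_r+\Sigma^k_{rs}(\Sigma^k_{ss})^{-1}(s-\mu^k_s),\qquad \Sigma^k_{r|s}=\Sigma^k_{rr}-\Sigma^k_{rs}(\Sigma^k_{ss})^{-1}\Sigma^k_{sr}.$$
For risk aversion $\eta\ge0$, the conditional mean-variance loss of a portfolio $w$ is
$$f(w,\theta)=-w^\top a+\eta\,w^\top\Omega w,\quad a=\sum_k\pi_k\mu^k_{r|s},\quad \Omega=\sum_k\pi_k\big(\Sigma^k_{r|s}+\mu^k_{r|s}\mu^{k\top}_{r|s}\big)-aa^\top.\tag{2}$$
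Problem (5) of Wang et al. (2022) is
$$\nu^\star=\min_{w\in\Delta_n}F(w),\qquad F(w)=\sup_{\theta\in\mathcal Y}f(w,\theta),\tag{3}$$
where $\mathcal Y=\mathcal P\times\mathcal Y_1\times\dots\times\mathcal Y_K$ and
$$\mathcal P=\{p\in\Delta_K:\|p-\hat p\|_\infty\le\epsilon_p\},\qquad \mathcal Y_k=\{(\mu,\Sigma):\|\mu-\hat\mu^k\|\le\epsilon_\mu,\ \|\Sigma-\hat\Sigma^k\|\le\epsilon_\Sigma,\ \Sigma\succeq0\}.$$
Here $\hat p\in\Delta_K$. All data are rational, with total encoding length $\ell$. Put $L^k=\hat\Sigma^k-\epsilon_\Sigma I$ and $U^k=\hat\Sigma^k+\epsilon_\Sigma I$. The following assumption is in force throughout.

**Assumption 1.** *The matrix $L^k$ is positive definite for every $k$.*

This says that $\mathcal Y$ contains no degenerate Gaussian. The proof of Wang et al. (2022, Lemma 2) also uses a positive lower bound on all eigenvalues over $\mathcal Y$. Their argument accommodates larger radii if an eigenvalue floor is added to the definition of $\mathcal Y$; we do not treat that variant. Under Assumption 1, the covariance constraint reads $L^k\preceq\Sigma\preceq U^k$, and the supremum in (3) is attained.

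Fix $w\in\mathbb R^n$. The *profile* of a component $(\mu,\Sigma)$ consists of the four numbers
$$q=(s-\mu_s)^\top\Sigma_{ss}^{-1}(s-\mu_s),\qquad D=\det\Sigma_{ss},\qquad m=w^\top\mu_{r|s},\qquad v=w^\top\Sigma_{r|s}w.$$
The weights and profiles determine the loss, because $\pi_k\propto p^kD_k^{-1/2}e^{-q_k/2}$ and
$$f(w,\theta)=\Phi(\pi,m,v):=-\sum_k\pi_km_k+\eta\Big[\sum_k\pi_k(v_k+m_k^2)-\Big(\sum_k\pi_km_k\Big)^2\Big].\tag{4}$$
To describe the attainable profiles, we use the following form of Krein's minimal extension.

**Lemma 1 (Rank-Two Minorant).** *Let $M\succeq0$ have order $N\ge2$, and let $X\in\mathbb R^{N\times2}$. There is $A\in\mathbb R^{N\times2}$ with $AA^\top\preceq M$ and $AA^\top X=MX$.*

*Proof of Lemma 1.* Let $V$ have two orthonormal columns whose span contains the range of $M^{1/2}X$. Then $VV^\top\preceq I$ and $VV^\top M^{1/2}X=M^{1/2}X$. Take $A=M^{1/2}V$. □

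A component with $\Sigma\succ0$ has the values $(q,m,v)$ if and only if some $x,y\in\mathbb R^d$ satisfy
$$\begin{gathered}\Sigma_{ss}x=s-\mu_s,\qquad \Sigma_{sr}w-\Sigma_{ss}y=0,\qquad v=w^\top(\Sigma_{rr}w-\Sigma_{rs}y),\\ q=x^\top(s-\mu_s),\qquad m=w^\top\mu_r+y^\top(s-\mu_s).\end{gathered}\tag{5}$$

**Theorem 1 (Attainable Profiles).** *Fix $k$ and write $L=L^k$, $U=U^k$. A vector $(q,D,m,v)$ is the profile of a member of $\mathcal Y_k$ if and only if there are $\mu\in\mathbb R^{n+d}$, $x,y\in\mathbb R^d$ and $A,B\in\mathbb R^{(n+d)\times2}$ such that*

*(a) $\|\mu-\hat\mu^k\|^2\le\epsilon_\mu^2$, $\ A^\top A\preceq2\epsilon_\Sigma I_2$ and $B^\top B\preceq2\epsilon_\Sigma I_2$;*

*(b) the equations (5) hold both for $\Sigma^-=L+AA^\top$ and for $\Sigma^+=U-BB^\top$;*

*(c) $\det(L_{ss})\det(I_2+A_s^\top L_{ss}^{-1}A_s)\le D\le\det(U_{ss})\det(I_2-B_s^\top U_{ss}^{-1}B_s)$.*

*Proof of Theorem 1.* By Sylvester's determinant identity, the two bounds in (c) equal $\det\Sigma^-_{ss}$ and $\det\Sigma^+_{ss}$.

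Suppose that $(\mu,\Sigma)\in\mathcal Y_k$ has the given profile, and let $x,y$ solve (5). These equations involve $\Sigma$ only through $\Sigma X$, where
$$X=\begin{bmatrix}0&w\\x&-y\end{bmatrix}.$$
Apply Lemma 1 to $\Sigma-L$ and to $U-\Sigma$. This gives $A$ and $B$ with
$$L\preceq\Sigma^-\preceq\Sigma\preceq\Sigma^+\preceq U,\qquad \Sigma^-X=\Sigma X=\Sigma^+X.$$
The equalities give (b). The inequalities give (a), since $U-L=2\epsilon_\Sigma I$. They also give (c), since the determinant is monotone on positive definite matrices.

Conversely, assume (a)–(c) and put $\Sigma^\lambda=(1-\lambda)\Sigma^-+\lambda\Sigma^+$ for $\lambda\in[0,1]$. By (a), $(\mu,\Sigma^\lambda)\in\mathcal Y_k$. The equations (5) are affine in $\Sigma$, so all these components have the values $(q,m,v)$. By (c) and the intermediate value theorem, one of them has $\det\Sigma^\lambda_{ss}=D$. □

In particular, every portfolio has a worst case in which each $\Sigma^k-\hat\Sigma^k$ is a multiple of the identity plus a matrix of rank at most four.

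Say that a polynomial system has *width* $\kappa$ and *degree* $\omega$ if it consists of at most $\kappa$ constraints of the form
$$P_i(Q_1(z),\dots,Q_\kappa(z))=0\quad\text{or}\quad P_i(Q_1(z),\dots,Q_\kappa(z))\ge0,$$
with rational coefficients, $\deg Q_j\le2$ and $\deg P_i\le\omega$. The dimension of $z$ is unrestricted. Systems of fixed width are solvable in polynomial time (Lemma 3).

For rational $w$, conditions (a)–(c) form a system whose width and degree are absolute constants, with the profile included among the unknowns. Indeed, the matrices in (a) and (c) are $2\times2$ with quadratic entries, and a symmetric $2\times2$ matrix is positive semidefinite exactly when its trace and determinant are nonnegative. Each equation in (b) has the form $\sum_{i=1}^3\alpha_i(z)u_i(z)=0$, with $\alpha_i$ scalar of degree at most two and $u_i$ affine. For example, if $A_1,A_2$ are the columns of $A_s$, the first equation for $\Sigma^-$ is
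$$(L_{ss}x-s+\mu_s)+(A_1^\top x)A_1+(A_2^\top x)A_2=0.$$
Such a vector equation is equivalent to the single scalar equation $\sum_{i,j}\alpha_i\alpha_j\,u_i^\top u_j=0$, which involves at most nine quadratic functions.

## 3 Robust Contextual Portfolio Optimization to Any Accuracy

An additive tolerance must be compared with the scale of the data. Let $\Gamma\ge\max\{1,\eta\}$ be a given integer such that every member of every $\mathcal Y_k$ satisfies
$$q\le\Gamma^2,\qquad\|\mu_{r|s}\|\le\Gamma,\qquad\|\Sigma_{r|s}\|\le\Gamma^2.\tag{6}$$
For an explicit choice, put $\beta=\max_k\|U^k_{rr}\|$ and $R=\max_k(\|s-\hat\mu^k_s\|+\epsilon_\mu)/\sqrt{\lambda_{\min}(L^k_{ss})}$. Since $\Sigma_{rs}\Sigma_{ss}^{-1}\Sigma_{sr}\preceq\Sigma_{rr}\preceq\beta I$, it suffices that
$$\Gamma\ge\max\Big\{1,\ \eta,\ R,\ \sqrt\beta,\ \max_k\|\hat\mu^k_r\|+\epsilon_\mu+\sqrt\beta R\Big\}.$$
Without loss of generality, tolerances are reciprocals of positive integers. We first solve the adversary's problem.

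**Lemma 2 (Near-Worst Parameters).** *Given a rational $w\in\Delta_n$ and a tolerance $\sigma$, one can compute a rational $\theta\in\mathcal Y$ with $f(w,\theta)\ge F(w)-\sigma$. The time is polynomial in $\ell$, $\Gamma$, $1/\sigma$ and the encoding length of $w$.*

*Proof of Lemma 2.* **Step 1: three sums.** Assign to each component the vector
$$c(\mu,\Sigma)=D^{-1/2}e^{-q/2}\Big(1,\ 2+\frac m\Gamma,\ 1+\frac{v+m^2}{\Gamma^2}\Big).\tag{7}$$
By (6), it lies in the convex cone $\mathcal C=\{(z_0,z_1,z_2):z_0>0,\ z_1/z_0\in[1,3],\ z_2/z_0\in[1,3]\}$. For $z\in\mathcal C$, define
$$H(z)=-M_1+\eta(M_2-M_1^2),\qquad M_1=\Gamma(z_1/z_0-2),\qquad M_2=\Gamma^2(z_2/z_0-1).$$
Then $f(w,\theta)=H\big(\sum_kp^kc(\mu^k,\Sigma^k)\big)$ by (4). If $z\approx_tz'$ in $\mathcal C$, each of the two ratios changes by at most $3(1-e^{-2t})\le6t$. Since $|M_1|\le\Gamma$ and $\eta\le\Gamma$,
$$|H(z)-H(z')|\le24\Gamma^3t.\tag{8}$$

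Set $h=1/\lceil192\Gamma^3/\sigma\rceil$. For each $k$, Lemma 4 uses Theorem 1 to compute a list of rational pairs $(\xi,\tilde c)\in\mathcal Y_k\times\mathcal C$. Every listed pair satisfies $\tilde c\approx_hc(\xi)$, and every $\xi'\in\mathcal Y_k$ satisfies $c(\xi')\approx_{2h}\tilde c$ for some listed pair.

**Step 2: a grid for the weights.** A very small weight can matter when its component has a large likelihood, so an additive grid alone is not enough. We may assume $\epsilon_p\le1$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest entries of all listed vectors, and put
$$\underline p^k=\max\{0,\hat p^k-\epsilon_p\},\qquad\overline p^k=\hat p^k+\epsilon_p,\qquad\tau=\frac{h\epsilon_p}{2K^2},\qquad\varrho=\frac{hc_{\min}}{Kc_{\max}}.$$
Let $\mathcal G_k$ consist of $\overline p^k$ and all numbers in $[\underline p^k,\overline p^k]$ of the form $\underline p^k+i\tau$ or $\varrho(1+h)^i$, for integers $i\ge0$. This grid has polynomial size. Rounding $p\in[\underline p^k,\overline p^k]$ up to the grid gives $p'$ with
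$$p\le p'\le\min\{p+\tau,\ (1+h)p+\varrho\}.\tag{9}$$

An *option* for component $k$ is a weight in $\mathcal G_k$ together with a listed pair. A selection of options for components $1,\dots,j$ has the *state*
$$(W,z)=\Big(\sum_{k\le j}p^k,\ \sum_{k\le j}p^k\tilde c^k\Big).$$
Take a maximizer in the definition of $F(w)$, and let $z^\star$ be its vector of sums, so that $H(z^\star)=F(w)$. Replace its components by approximating listed pairs and round its weights up. Call the result the *reference selection*. Before the weights are rounded, each coordinate of $\sum_kp^k\tilde c^k$ is at least $c_{\min}$. By (9), rounding therefore multiplies each coordinate by a factor in $[1,1+2h]$. The final state of the reference selection thus satisfies
$$1\le W\le1+K\tau,\qquad z\approx_{4h}z^\star.\tag{10}$$

**Step 3: dynamic programming.** Place two states in the same class if both of the following hold:

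- Their values of $W$ lie in the same interval $[i\tau,(i+1)\tau)$, $i\in\mathbb Z$. If $\epsilon_p=0$, all states of a stage have the same $W$ and this condition is dropped.
- In each coordinate, their values of $z$ are both zero or lie in the same interval $[(1+h/K)^i,(1+h/K)^{i+1})$, $i\in\mathbb Z$.

Start with the empty selection. At stage $j=1,\dots,K$, extend every retained selection by every option for component $j$. In each class, retain one selection with the *largest* $W$.

At each stage, $W$ ranges over an interval of length at most $2K\epsilon_p$, which meets $O(K^3/h)$ of the intervals above. All options have polynomial encoding length, so the logarithm of each nonzero coordinate of $z$ is polynomially bounded in absolute value. Hence there are polynomially many classes, and the procedure takes polynomial time.

Let $(W_j,z^{(j)})$ be the state of the first $j$ reference options. We claim that some state retained at stage $j$ satisfies
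$$W_j\le W\le W_j+j\tau,\qquad z\approx_{jh/K}z^{(j)}.$$
This follows by induction. Appending the next reference option preserves both errors. Passing to the retained member of the class then raises $W$ by an amount in $[0,\tau]$ and changes each coordinate of $z$ by a factor within $e^{\pm h/K}$. With (10), we find that some final retained state satisfies
$$1\le W\le1+h\epsilon_p/K\tag{11}$$
and $z\approx_{5h}z^\star$. Among the final retained states that satisfy (11), choose one maximizing $H(z)$. By (8), it has $H(z)\ge F(w)-120\Gamma^3h$.

**Step 4: restoring feasibility.** The chosen weights satisfy
$$\sum_k(p^k-\underline p^k)\ge1-\sum_k\underline p^k=\sum_k\min\{\hat p^k,\epsilon_p\}\ge\epsilon_p.$$
Thus $p^j-\underline p^j\ge\epsilon_p/K$ for some $j$. Lower $p^j$ by $W-1$. By (11), the new weights lie in $\mathcal P$, and $p^j$ has been multiplied by at least $1-h\ge e^{-2h}$. Together with the selected points $\xi$, these weights define $\theta\in\mathcal Y$ with $\sum_kp^kc(\mu^k,\Sigma^k)\approx_{3h}z$. By (8), $f(w,\theta)\ge F(w)-192\Gamma^3h\ge F(w)-\sigma$. □

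We can now state the main result.

**Theorem 2 (Conservative Reformulation with Prescribed Gap).** *Let $\delta\in(0,1]$ and $\sigma=\delta/9$. In time polynomial in $\ell$, $\Gamma$ and $1/\delta$, one can compute $J=O(\Gamma^6/\delta^2)$ rational pairs $(a_j,\Omega_j)$, with $\Omega_j\succeq0$, such that the unique solution $(\hat w,\hat\nu)$ of the SOCP*
$$\begin{aligned}\min\quad&\nu\\ \text{s.t.}\quad&w\in\Delta_n,\ \nu\in\mathbb R,\\ &-w^\top a_j+w^\top(\eta\,\Omega_j+\sigma I)w+7\sigma\le\nu,\qquad j=1,\dots,J,\end{aligned}\tag{12}$$
*satisfies*
$$\nu^\star\le F(\hat w)\le\hat\nu\le\nu^\star+\delta.$$
*Neither the degree of the polynomial nor the constant in the bound on $J$ depends on $n$, $d$ or $K$.*

*Proof of Theorem 2.* Put $G=5\Gamma^3$. For any $\pi\in\Delta_K$ and any components in $\mathcal Y_1,\dots,\mathcal Y_K$, the pair in (2) satisfies $\|a\|\le\Gamma$ and $0\preceq\Omega\preceq2\Gamma^2I$. The associated quadratic is therefore convex and $G$-Lipschitz on $\Delta_n$, with values in $[-\Gamma,\Gamma+2\Gamma^3]$. In particular, $F$ is $G$-Lipschitz on $\Delta_n$.

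For a rational $\theta\in\mathcal Y$, replace $\pi$ in (2) by a rational point of $\Delta_K$ within $\ell_1$-distance $\sigma/G$. Call the resulting rational quadratic $g$ the *cut* of $\theta$. By (4) and (6), $\Phi$ is $G$-Lipschitz in $\pi$ for the $\ell_1$-norm. Hence $|g-f(\cdot,\theta)|\le\sigma$ on $\Delta_n$.

Let $g_1$ be the cut of the estimated parameters. In round $J$, put $F_J=\max_{j\le J}g_j$. Let $w_J$ minimize $F_J+\sigma\|\cdot\|^2$ over $\Delta_n$, with value $\nu_J$. Since $F_J\le F+\sigma$, and by strong convexity,
$$\nu_J\le\nu^\star+2\sigma,\qquad F_J(w)+\sigma\|w\|^2\ge\nu_J+\sigma\|w-w_J\|^2\quad(w\in\Delta_n).\tag{13}$$
By Lemma 5 and (13), we can compute a point of $\Delta_n$ within $\sigma/(2G)$ of $w_J$. Round it to $\bar w\in\Delta_n$ with common denominator $\lceil2nG/\sigma\rceil$. Then $\|\bar w-w_J\|\le\sigma/G$, and the encoding length of $\bar w$ is bounded independently of $J$. Apply Lemma 2 at $\bar w$, and let $g_{J+1}$ be the cut of its output, so that
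$$F(\bar w)\le g_{J+1}(\bar w)+2\sigma.\tag{14}$$
If $g_{J+1}(\bar w)\le F_J(\bar w)+3\sigma$, stop and form (12) from $g_1,\dots,g_J$. Otherwise proceed to round $J+1$.

Upon stopping, $\hat w=w_J$ and $\hat\nu=\nu_J+7\sigma\le\nu^\star+\delta$. Moreover,
$$F(w_J)\le F(\bar w)+\sigma\le F_J(\bar w)+6\sigma\le F_J(w_J)+7\sigma\le\hat\nu.$$
This chain also shows that the rational portfolio $\bar w$ has the same guarantee.

It remains to count the rounds. Put $E_J=\nu^\star+3\sigma-\nu_J$, which is at least $\sigma$ by (13). Suppose that round $J$ does not stop, and let $\gamma=g_{J+1}(w_J)-F_J(w_J)$. Then $\sigma<\gamma\le G$. By (14),
$$\gamma\ge F(\bar w)-3\sigma-\nu_J\ge E_J-6\sigma,$$
so $E_J\le7\gamma$.

The function $g_{J+1}+\sigma\|\cdot\|^2$ is $2G$-Lipschitz on $\Delta_n$ and equals $\nu_J+\gamma$ at $w_J$. It is therefore at least $\nu_J+\gamma/2$ within distance $\gamma/(4G)$ of $w_J$. At all other points, (13) gives $F_J(w)+\sigma\|w\|^2\ge\nu_J+\sigma\gamma^2/(16G^2)$. The second increment is the smaller one, so
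$$E_{J+1}\le E_J-\frac{\sigma E_J^2}{784G^2},\qquad\text{and hence}\qquad\frac1{E_{J+1}}\ge\frac1{E_J}+\frac{\sigma}{784G^2}.$$
Since $0<1/E_J\le1/\sigma$, at most $784G^2/\sigma^2$ rounds fail to stop. Each round takes polynomial time. □

The out-of-sample guarantee of Wang et al. (2022, Corollary 1) carries over, and the certificate is now within $\delta$ of the best one that $\mathcal Y$ supports.

**Corollary 1 (Near-Optimal Certificate).** *Suppose that the true parameters $\theta^\star$ lie in $\mathcal Y$ with probability at least $1-\zeta$. Then $f(\hat w,\theta^\star)\le\hat\nu$ with probability at least $1-\zeta$. Moreover, any $w\in\Delta_n$ and $\nu$ with $f(w,\theta)\le\nu$ for all $\theta\in\mathcal Y$ satisfy $\nu\ge\hat\nu-\delta$.*

*Proof of Corollary 1.* If $\theta^\star\in\mathcal Y$, then $f(\hat w,\theta^\star)\le F(\hat w)\le\hat\nu$. For the second claim, $\nu\ge F(w)\ge\nu^\star\ge\hat\nu-\delta$. □

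Applications usually involve few regimes. For fixed $K$, the scale parameter is unnecessary and the dependence on the accuracy improves exponentially.

**Theorem 3 (Fixed Number of Components).** *For every fixed $K$, one can compute rational $\hat w\in\Delta_n$ and $\hat\nu$ with $F(\hat w)\le\hat\nu\le\nu^\star+\delta$ in time polynomial in $\ell$ and $\log(1/\delta)$.*

*Proof of Theorem 3.* We first evaluate $F(w)$ to accuracy $\sigma$ at an arbitrary $w\in\mathbb Q^n$. The vertex set $\mathcal V$ of $\mathcal P$ is computable, and its size is bounded in terms of $K$. Choose an integer $\Lambda\ge1$ such that $\eta,|m|,v,D,1/D\le\Lambda$ for all attainable profiles, and such that every positive entry of a vertex is at least $1/\Lambda$. Since $\lambda_{\min}(L^k)\ge2^{-\mathrm{poly}(\ell)}$, we can take $\log\Lambda$ polynomial in $\ell$ and the length of $w$. Then $|\Phi|\le5\Lambda^3$, and $\Phi$ is $5\Lambda^3$-Lipschitz in $\pi$ for the $\ell_1$-norm.

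Fix the profiles, put $\varphi_k=D_k^{-1/2}e^{-q_k/2}$, and write $\pi(p)$ for the conditional weights generated by $p$. For a probability vector $\lambda'$ on $\mathcal V$,
$$\pi\Big(\sum_{p\in\mathcal V}\lambda'_p\,p\Big)=\sum_{p\in\mathcal V}\lambda_p\,\pi(p),\qquad\text{where }\lambda_p\propto\lambda'_p\,p^\top\varphi.$$
The map $\lambda'\mapsto\lambda$ is a bijection of the simplex. Hence $F(w)$ is the maximum of $\Phi\big(\sum_{p\in\mathcal V}\lambda_p\pi(p),m,v\big)$ over probability vectors $\lambda$ and attainable profiles.

We remove the exponentials with the reciprocal Taylor approximation of Cody et al. (1969). Let $t=\sigma/(40\Lambda^5)$, $\omega=\lceil2\log_2(1/t)\rceil$ and $T(u)=\sum_{i=0}^\omega u^i/i!$. Then
$$0\le1/T(u)-e^{-u}\le2t\qquad(u\ge0).\tag{15}$$
Indeed, $0\le e^u-T(u)\le2^{-\omega}e^{2u}$ and $T(u)\ge1$. For $u\le u_0=\log(1/t)$, the difference in (15) is therefore at most $2^{-\omega}e^u\le t$. For $u\ge u_0$, we have $1/T(u)\le1/T(u_0)\le2t$.

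Fix one of the $K!$ orderings of $q_1,\dots,q_K$ and impose it by weak inequalities. For each vertex $p$, the ordering identifies an index $j$ that minimizes $q_j$ over the support of $p$. Now $\pi(p)$ is the normalization of the vector with entries $p^kD_k^{-1/2}e^{-(q_k-q_j)/2}$, whose $j$-th entry is at least $\Lambda^{-3/2}$. Let $\bar\pi(p)$ be the normalization of the vector with entries
$$\bar y_k(p)=\frac{p^kD_k^{-1/2}}{T((q_k-q_j)/2)}$$
on the support of $p$, and zero elsewhere. By (1) and (15), $\|\pi(p)-\bar\pi(p)\|_1\le4t\Lambda^2$. Using $\bar\pi(p)$ for every vertex changes $\Phi$ by at most $20t\Lambda^5=\sigma/2$.

The modified objective reaches a rational level $\nu$ under the fixed ordering exactly when the following system is feasible. Take the $K$ systems of Theorem 1, the ordering, and the simplex constraints on $\lambda$. Add the constraints
$$\begin{gathered}\chi_k\ge0,\qquad\chi_k^2D_k=1,\qquad\bar y_k(p)\,T\big((q_k-q_j)/2\big)=p^k\chi_k,\\ \bar\pi_k(p)\sum_i\bar y_i(p)=\bar y_k(p),\qquad\Phi\Big(\sum_p\lambda_p\bar\pi(p),m,v\Big)\ge\nu,\end{gathered}$$
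where the entries of $\bar y(p)$ off the support of $p$ are fixed at zero. The width depends only on $K$, and the degree is $O(\omega)$. Lemma 3 decides feasibility in polynomial time. Trying all orderings and bisecting on $\nu$ yields $F(w)$ to accuracy $\sigma$, in time polynomial in $\ell$, the length of $w$ and $\log(1/\sigma)$.

Finally, $F$ is convex on $\mathbb R^n$ and $2^{\mathrm{poly}(\ell)}$-Lipschitz on $\{\|w\|\le2\}$. Lemma 5 gives $\hat w\in\Delta_n$ with $F(\hat w)\le\nu^\star+\delta/2$. Evaluate $F(\hat w)$ to accuracy $\delta/4$ and add $\delta/4$ to obtain $\hat\nu$. □

## 4 Approximation Gaps and Hardness

We first show that the earlier SOCP has no guarantee of the kind in Theorem 2, even when $\Gamma$ and all dimensions are bounded.

**Example 1.** Let $n=2$, $d=K=1$, $s=0$ and $\eta=0$. Take $\hat\mu=(1,0,0)$ and $\hat\Sigma=\operatorname{diag}(1,1,t)$ with $t\ge1$. Set $\epsilon_\mu=1/2$ and $\epsilon_p=\epsilon_\Sigma=0$. Then $\Gamma=2$ satisfies (6) for every $t$, and
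$$F(w)=-w_1+\tfrac12\|w\|,\qquad\nu^\star=-\tfrac12.$$
The radius in Lemma 2 of Wang et al. (2022) is $\rho_\mu=(t+1)/2$, so their SOCP minimizes $-w_1+(t+1)\|w\|/2$ over $\Delta_2$. Its value is at least $(t+1)/(2\sqrt2)-1$, which is unbounded in $t$. Its solution tends to $(1/2,1/2)$, whose worst-case loss exceeds $\nu^\star$ by $1/(2\sqrt2)$.

Next we show that the difference between Theorems 2 and 3 is unavoidable.

**Theorem 4 (Hardness).** *Unless P = NP, no algorithm computes a number in $[\nu^\star,\nu^\star+\delta]$ in time polynomial in $\ell$ and $\log(1/\delta)$ when $K$ is part of the input. This holds even if $n=d=\eta=\Gamma=1$ and all covariance matrices equal the identity.*

*Proof of Theorem 4.* The NP-complete PARTITION problem (Garey and Johnson, 1979) asks whether positive integers $b_1,\dots,b_{K-1}$ admit signs $\varsigma_k\in\{\pm1\}$ with $\sum_kb_k\varsigma_k=0$. Let $S=\sum_kb_k$. Set $n=d=\eta=1$, $s=0$, $\hat\mu^k=0$, $\hat\Sigma^k=I_2$, $\epsilon_\mu=1$ and $\epsilon_p=\epsilon_\Sigma=0$. Take $\hat p^k=b_k/(2S)$ for $k<K$ and $\hat p^K=1/2$. Then (6) holds with $\Gamma=1$.

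The only portfolio is $w=1$. The attainable profiles are those with $D_k=v_k=1$ and $0\le q_k\le1-m_k^2$. Writing $\bar m=\sum_k\pi_km_k$ and $u=\sum_k\pi_k(1-m_k^2)$, formula (4) becomes
$$f=\tfrac94-E,\qquad E=u+\big(\bar m+\tfrac12\big)^2\ge0.$$
If suitable signs exist, take $m_k=\varsigma_k$ for $k<K$, $m_K=-1$ and all $q_k=0$. Then $\pi=\hat p$ and $E=0$, so $\nu^\star=9/4$.

Otherwise, every $\varsigma\in\{\pm1\}^K$ satisfies $|\hat p^\top\varsigma+1/2|\ge1/(2S)$. For $\varsigma_K=-1$ this follows from integrality, and for $\varsigma_K=1$ the left side is at least $1/2$. Consider any attainable profiles. Let $\varsigma_k$ be a sign of $m_k$, so that $|\varsigma_k-m_k|\le1-m_k^2$. The vector $\hat p$ is the normalization of $(\pi_ke^{q_k/2})_k$, and $0\le e^{q_k/2}-1\le q_k\le1-m_k^2$. Thus (1) gives $\|\hat p-\pi\|_1\le2u$, and
$$\frac1{2S}\le\|\hat p-\pi\|_1+\sum_k\pi_k|\varsigma_k-m_k|+\big|\bar m+\tfrac12\big|\le3E+\sqrt E.$$
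It follows that $E\ge1/(64S^2)$, so $\nu^\star\le9/4-1/(64S^2)$. The tolerance $\delta=1/(128S^2)$ therefore decides PARTITION. □

The reduction also gives a quantitative bound. Under the Strong Exponential Time Hypothesis, SUBSET SUM with $N$ integers and target $T$ has no $T^{1-\varepsilon}2^{o(N)}$-time algorithm for any $\varepsilon>0$ (Abboud et al., 2022). Its standard reduction to PARTITION has $S=O(NT)$. Under that hypothesis, no algorithm for (3) runs in time $\delta^{-c}\,\mathrm{poly}(\ell,\Gamma)$ with $c<1/2$, so some power of $1/\delta$ is necessary in Theorem 2.

## 5 Conclusion

The robust contextual portfolio problem admits conservative SOCP reformulations with any prescribed gap. For a fixed number of regimes it is solvable in polynomial time to any number of digits, whereas for a variable number it is NP-hard. Both algorithms rest on an exact low-rank description of each uncertain component, which preserves the coupling between its likelihood and its conditional moments. Two questions remain open: whether the algebraic subroutine can be replaced by a fast numerical method, and whether the results extend to large covariance balls truncated by an eigenvalue floor.

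## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26(1):488–498, 2016.

I. Buckley, D. Saunders, and L. Seco. Portfolio optimization when asset returns have the Gaussian mixture distribution. *European Journal of Operational Research*, 185(3):1434–1461, 2008.

W. J. Cody, G. Meinardus, and R. S. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *Journal of Approximation Theory*, 2:50–65, 1969.

S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles. Computing variance for interval data is NP-hard. *ACM SIGACT News*, 33(2):108–118, 2002.

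M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Matematicheskii Sbornik*, 20:431–495, 1947.

A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

V. A. Nguyen, F. Zhang, J. Blanchet, E. Delage, and Y. Ye. Robustifying conditional portfolio decisions via optimal transport. arXiv:2103.16451, 2021.

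N. D. Shyamalkumar and T. Wang. Robust optimal portfolio in a mixture setting with partial ambiguity. arXiv:2603.00851, 2026.

C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11:311–365, 2010.

Y. Wang, L. Dai, G. A. Hanasusanto, and C. P. Ho. Robust contextual portfolio optimization with Gaussian mixture models. *Optimization Online*, 2022. Numbering refers to the revised version.

G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.

Y. Yoon, L. Dai, G. A. Hanasusanto, C. P. Ho, and Y. Wang. Data-driven contextual optimization with Gaussian mixtures: Flow-based generalization, robust models, and multistage extensions. arXiv:2509.14557, 2025.

## Appendix A: Proofs of Auxiliary Results

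**Lemma 3.** *Fix $\kappa$. Feasibility of a system of width $\kappa$ and degree $\omega$ can be decided in time polynomial in $\omega$ and the encoding length of the system. If it is feasible, an algebraic solution can be found in the same time. Its coordinates can be approximated to $b$ bits in time polynomial in these quantities and $b$.*

*Proof of Lemma 3.* We use Theorem 1.2 of Grigoriev and Pasechnik (2005). Let $Q:\mathbb R^N\to\mathbb R^\kappa$ have integer polynomial components of degree at most two, and let $P$ be an integer polynomial of degree at most $\omega$. That theorem computes real univariate representations of a set of points meeting every connected component of $\{z:P(Q(z))=0\}$. It uses $(\omega N)^{O(\kappa)}$ arithmetic operations. The representations have degree $(\omega N)^{O(\kappa)}$, and all bit sizes are at most $(\omega N)^{O(\kappa)}$ times that of the input. Rational approximations follow by univariate root isolation and refinement (their Remark 1.3).

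To apply the theorem, replace each inequality $P_i\ge0$ by $P_i-t_i^2=0$ with a new variable $t_i$. Then add the squares of all equations and clear denominators. The result is one equation of degree at most $2\omega$ in at most $2\kappa$ quadratic functions. □

**Lemma 4.** *Let $w\in\Delta_n$ be rational, let $1/h$ be a positive integer, and define $c$ by (7). In time polynomial in $\ell$, $\Gamma$, $1/h$ and the length of $w$, one can list rational pairs $(\xi,\tilde c)\in\mathcal Y_k\times\mathcal C$ such that:*

*(i) every listed pair satisfies $\tilde c\approx_hc(\xi)$;*

*(ii) every $\xi'\in\mathcal Y_k$ satisfies $c(\xi')\approx_{2h}\tilde c$ for some listed pair.*

*Proof of Lemma 4.* Write $\psi(\mu,\Sigma)=(q,\log D,m,v)$. The partial derivatives of $\psi$ are polynomials of bounded degree in the entries of $\mu$, $\Sigma$, $\Sigma_{ss}^{-1}$, $s$ and $w$. All these entries are bounded by $2^{\mathrm{poly}(\ell)}$ on the convex set $\mathcal Y_k$. Hence $\psi$ is $2^{\mathrm{poly}(\ell)}$-Lipschitz there.

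Every profile lies in
$$[0,\Gamma^2]\times[\det L^k_{ss},\det U^k_{ss}]\times[-\Gamma,\Gamma]\times[0,\Gamma^2].$$
Cover this set by rational boxes with side $h/8$ in $q,m,v$ and endpoint ratio $1+h/8$ in $D$. Polynomially many boxes suffice. For each box, append its eight bounds to the system of Theorem 1 and apply Lemma 3. Discard the box if the system is infeasible.

For a remaining box, we obtain a profile $(q,D,m,v)$ in the box, together with $\mu$, $\Sigma^-$ and $\Sigma^+$. Along the segment $\Sigma^\lambda$ from the proof of Theorem 1, the values $q,m,v$ are constant. The function
$$\phi(\lambda)=\log\det\Sigma^\lambda_{ss}-\log D$$
is $2^{\mathrm{poly}(\ell)}$-Lipschitz and satisfies $\phi(0)\le0\le\phi(1)$. Run bisection, evaluating $\phi$ at each midpoint to accuracy $h/64$. Stop when the estimate has absolute value at most $h/32$; otherwise its sign is correct and determines the next interval. The Lipschitz bound forces termination after polynomially many steps, at a rational $\lambda$ with $|\phi(\lambda)|\le h/16$.

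Next, replace $(\mu,\Sigma^\lambda)$ by a nearby rational point $\xi\in\mathcal Y_k$, treating the two balls separately. For a ball of radius zero, keep the center. If $z$ lies in a ball with center $\hat z$ and radius $\epsilon>0$, compute a rational $z'$ (symmetric in the matrix case) with $\|z'-z\|\le\zeta\epsilon$. Then $\hat z+(z'-\hat z)/(1+\zeta)$ belongs to the ball and lies within $2\zeta\epsilon$ of $z$. A rational $\zeta=h\,2^{-\mathrm{poly}(\ell)}$ ensures that each coordinate of $\psi$ moves by at most $h/16$.

Consequently, every $\xi'\in\mathcal Y_k$ whose profile lies in this box satisfies $\|\psi(\xi')-\psi(\xi)\|_\infty\le h/4$. The logarithms of the scalar factors in (7) then differ by at most $h/4$. Since $|m|\le\Gamma$ and $\Gamma\ge1$, the logarithms of the entries in parentheses differ by at most $3h/4$. Thus $c(\xi')\approx_hc(\xi)$.

Finally, obtain $\tilde c$ from $c(\xi)$ by replacing $D^{-1/2}e^{-q/2}$ with a positive rational number within a factor $e^{\pm h}$. This takes polynomial time, because the logarithm of that factor is bounded by $\mathrm{poly}(\ell,\Gamma)$ in absolute value. The vector $\tilde c$ is rational, lies in $\mathcal C$ and satisfies (i). By Theorem 1, no box containing an attainable profile was discarded, which gives (ii). □

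**Lemma 5.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz on $\{\|w\|\le2\}$, with $\Lambda\ge2$. Suppose that an oracle evaluates $g$ at rational points to any requested accuracy. Then a rational $w\in\Delta_n$ with $g(w)\le\min_{\Delta_n}g+\sigma$ can be found in oracle time polynomial in $n$, $\log\Lambda$ and $\log(1/\sigma)$.*

*Proof of Lemma 5.* The case $n=1$ is trivial. Otherwise, identify $\Delta_n$ with a full-dimensional simplex in $\mathbb R^{n-1}$ by dropping the last coordinate.

Theorem 4.3.13 of Grötschel et al. (1988) applies to a convex function with such an oracle and a convex body given by a membership test and known inscribed and circumscribed balls. For $\zeta>0$, it returns in oracle-polynomial time a rational point within $\zeta$ of the body. The value at this point exceeds by at most $\zeta$ the value at any point whose $\zeta$-neighborhood lies in the body.

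Every point of the simplex is within $\mathrm{poly}(n)\zeta$ of a point of the latter kind. Choose $\zeta=\sigma/(\Lambda\,\mathrm{poly}(n))$ small enough, and project the output onto $\Delta_n$. The projection is rational and computable in polynomial time, and the Lipschitz bound gives the claim. □
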